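# Euthyna: Exact Byzantine-resilient Training with Optimal Redundancy in Any Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draco recovers the exact gradient sum from $P$ compute nodes, $s$ of them adversarial, by evaluating every gradient $2s+1$ times. When a constant fraction of the nodes is adversarial, this leaves only a constant speedup. The matching lower bound treats a gradient as a black box. We determine the cost of exact recovery for neural networks, whose work is dominated by products with weight matrices. We count these products and allow arbitrary encoders and decoders.

With one round of communication, redundancy $2s+1$ is still necessary. With two rounds and a large enough batch, the optimal redundancy falls to $\log s/\log(P/s)$, up to an additive constant. Each further round takes one more logarithm, again up to an additive constant. Our scheme is deterministic, never errs, and tolerates any minority of omniscient adversaries that may change in every round. The lower bound is unconditional. It holds for wide ReLU networks over prime fields and applies to nonlinear and adaptive codes.

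## 1 Introduction

In distributed training, a parameter server (PS) collects gradients from compute nodes that it may be unable to trust. Chen, Wang, Charles and Papailiopoulos [CWCP18] asked for a defense that scales and does not depend on the training algorithm. Their framework, Draco, recovers the gradient sum exactly. The trained model is therefore the adversary-free model, and all its guarantees carry over.

The cost is a redundancy ratio of $2s+1$. If a tenth of the nodes may be adversarial, no cluster runs more than five times faster than one machine. Interaction alone does not remove this obstacle. Suppose that gradients are black boxes and that some gradient is evaluated at most $s$ times in a run with no visible fault. All those evaluations could be lies. A deterministic scheme thus needs redundancy $s+1$ in any number of rounds.

The gradient of a neural network, however, comes from expensive linear maps separated by cheap nonlinear ones. Linear maps can be coded across samples, so redundancy $P/(P-2s)$ suffices if the PS decodes after every layer. This takes as many rounds as there are layers. What is possible in a few rounds, independently of the depth?

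We answer this question up to an additive constant. Let $\beta=P/s$ and
$$\Lambda_1=s,\qquad \Lambda_{t+1}=\max\{1,\log_\beta\Lambda_t\}.$$
For batches of at least $tP^2$ samples, the optimal redundancy in $t$ rounds is as follows.

| Rounds | Black-box gradients | Layered networks (this paper) |
|---|---|---|
| $1$ | $2s+1$ | $2s+1$ |
| $2$ | at least $s+1$ | $\log s/\log(P/s)\pm O(1)$ |
| $t\ge2$ | at least $s+1$ | $\Lambda_t\pm O(1)$ |

The constants do not depend on $P$, $s$ or $t$. For $P=300$ and $s=100$, a second round lowers the redundancy from $201$ to less than $15$. For $s=\Theta(P)$, constant redundancy takes $\log^*s\pm O(1)$ rounds.

Our scheme is named Euthyna, after the Athenian audit of public officials. It uses the fact that one node can find a few wrong samples in a large batch much faster than it can process the batch. Suppose that $\hat{\mathbf y}_i=\mathbf W\mathbf a_i$ is claimed for $i=1,\dots,B$, and that only claim $i_0$ is wrong, by $\boldsymbol\varepsilon$. Two products with $\mathbf W$ give
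$$\sum_i\hat{\mathbf y}_i-\mathbf W\sum_i\mathbf a_i=\boldsymbol\varepsilon,\qquad \sum_i i\,\hat{\mathbf y}_i-\mathbf W\sum_i i\,\mathbf a_i=i_0\boldsymbol\varepsilon,$$
which identifies $i_0$. Once the activations have been reported, every layer can be tested in this way within a single round. A small amount of replication makes errors rare enough for such audits to succeed.

The main difficulty is the converse. A node may multiply any vectors it likes, choose them adaptively, and never process a recognizable sample. We prove that this does not help: to make progress on the next layer of a sample, some single node must know that sample's current product. The proof is a Cauchy–Schwarz argument from multiparty communication complexity. It reduces every coding scheme to a game of assigning tasks, which we then solve.

**Related Work.** Draco builds on gradient coding [TLDK17]. Interactive schemes lower the replication toward $s+1$ by using reactive recomputation or evaluations at the PS [GV19, HMYB24, JMH+24]. Other schemes use less redundancy but give up exact recovery [RWCP19, KVR22, LAG+26, MAM26].

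Lagrange coded computing [YLR+19] is exact and uses one round. Its redundancy grows with the degree of the whole computation, and its converse is for linear encoders. CodeNet [DBLG19] codes each layer separately and, as we do, treats activations as negligible work. It decodes after every layer. General circuits can be protected with polylogarithmic overhead [Spi96, DIK10], using a number of rounds that grows with the depth. Slalom [TB19] and AVCC [TAH+21] check products using coins hidden from the adversary, which an omniscient adversary rules out.

Several of our tools are borrowed. Checksums for matrix products go back to [HA84], and correcting a product with few errors is studied in [GLL+17, Kün18, Roc18]. Settling a dispute at the first point of disagreement is the idea of refereed delegation [CRR13], and disputes are used for gradient coding in [HMYB24]. Our allocations are random dispersers [RT00], and our last step is a Lagrange code. The cost model is that of matrix–vector queries [SWYZ19], and the Cauchy–Schwarz argument follows [BNS92]. The task game is a version of the do-all problem [DHW98]. Concentrating effort on a shrinking set of tasks is a familiar source of $\log^*$ bounds [LW11].

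## 2 Preliminaries

**Notation.** Vectors and matrices are bold, $[m]=\{1,\dots,m\}$, and $\mathbf e_i$ is the $i$th standard basis vector. There are $P$ nodes and $B$ samples. We assume $1\le s<P/2$, so $\beta>2$. Arithmetic is exact, over a field $\mathbb F$ with more than $B$ elements. This covers real arithmetic, as in Draco, and fixed-point arithmetic embedded in a large prime field.

**Distributed Training.** Fix one training iteration, with weight matrices $\mathbf W_1,\dots,\mathbf W_D$ and samples $\mathbf x_1,\dots,\mathbf x_B$. A *layered program* of length $L$ maps a sample $\mathbf x$ to a vector $\mathbf g\in\mathbb F^d$ by
$$\mathbf y_\ell=\mathbf M_\ell\,\phi_\ell(\mathbf x,\mathbf y_1,\dots,\mathbf y_{\ell-1})\quad(\ell\in[L]),\qquad \mathbf g=\Gamma\big(\phi_{L+1}(\mathbf x,\mathbf y_1,\dots,\mathbf y_L)\big).$$
Each $\mathbf M_\ell$ is a weight matrix or its transpose. The maps $\phi_\ell$ are arbitrary, and $\Gamma$ is a polynomial map of degree at most two with $\Gamma(\mathbf 0)=\mathbf 0$. We call $(\mathbf y_1,\dots,\mathbf y_L)$ the *trace* of $\mathbf x$.

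Backpropagation through $D$ layers is a layered program with $L=2D-1$. Activations, rounding and the loss belong to the $\phi_\ell$, and $\Gamma$ forms the outer products that make up the gradient. The PS must output $\sum_{i=1}^B\mathbf g_i$.

All parties know the samples and the program. The weight matrices are accessed only by the nodes, through *products* $\mathbf v\mapsto\mathbf W_k\mathbf v$ and $\mathbf v\mapsto\mathbf W_k^T\mathbf v$. In a *round*, the PS sends each node a message, and the node computes adaptively chosen products and replies. A *scheme* specifies these steps deterministically. Its messages and its other computations are unrestricted.

**Adversarial Compute Node Model.** In every round, an adversary with full knowledge and unlimited computing power picks at most $s$ nodes and replaces their replies. It may pick different nodes in different rounds. A *silent* adversary only replaces replies by a blank message.

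Nodes keep no memory between rounds. This loses no generality, since an honest node can hand its memory to the PS, and the adversary could overwrite the memory of a node it controls.

## 3 Euthyna: Robust Distributed Training via Audits

This section states the results. The proofs are in the appendix.

**Definition 1.** The *cost* of a scheme is the total number of products it prescribes to the $P$ nodes, in the worst case over weights and adversaries. Its *redundancy ratio* is its cost divided by $BL$.

As in Draco, work assigned to an adversarial node is counted.

**Definition 2.** A scheme *tolerates* $s$ adversaries if the PS outputs $\sum_i\mathbf g_i$ for all weights and all adversaries. Let $r^*(t)$ be the supremum, over fields and layered programs, of the least redundancy ratio of a $t$-round scheme that tolerates $s$ adversaries.

**Theorem 1.** *We have $r^*(1)=2s+1$. If $t\ge2$ and $B\ge tP^2$ is a multiple of $P$, then*
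$$\Lambda_t-4\le r^*(t)\le\Lambda_t+270.$$
*For $t=2$, the upper bound improves to $\Lambda_2+10$.*

We have not optimized the constants.

### Redundancy Bound

The hard program is an ordinary feedforward network. Let $\mathbb F=\mathbb F_p$ with $p$ prime. Every activation $\sigma:\mathbb F_p\to\mathbb F_p$ is a unique polynomial of degree less than $p$, and we assume $\deg\sigma\ge P+1$.

The ReLU on the representatives $-\frac{p-1}2,\dots,\frac{p-1}2$ is a nonzero function with $\frac{p+1}2$ zeros. It therefore qualifies whenever $p\ge2P+1$.

Take $n\times n$ weight matrices, apply $\sigma$ coordinatewise, and set
$$\mathbf h_{i,1}=\mathbf x_i=\mathbf e_i,\qquad \mathbf h_{i,\ell+1}=\sigma(\mathbf W_\ell\mathbf h_{i,\ell}),\qquad \mathbf g_i=\mathbf W_D\mathbf h_{i,D}.\tag{3.1}$$
Here $L=D$. For the squared loss with zero labels, $\mathbf g_i$ is the gradient with respect to the output bias, evaluated at zero bias. Any scheme that computes the full gradient must therefore compute $\sum_i\mathbf g_i$.

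**Theorem 2.** *There is an absolute constant $C$ such that the following holds for the network (3.1), whenever $D>t$ and $n\ge C\,2^PP^4B^2D^2\,p\log p$.*

*(a) If $t=1$, every scheme that tolerates $s$ adversaries has cost at least $(2s+1)B(D-1)$.*

*(b) Every $t$-round scheme that tolerates $s$ silent adversaries has cost at least $(\Lambda_t-4)B(D-t)$.*

The condition $D>t$ is necessary, because $D$ rounds allow decoding after each layer.

The key step concerns a single matrix. An *observer* is a deterministic algorithm that computes adaptively chosen products. A product $\mathbf W\mathbf v$ is a *right query* with vector $\mathbf v$, and $\mathbf W^T\mathbf v$ is a *left query*. Several observers may jointly determine $\mathbf W\mathbf h$ although none of them does alone. The next lemma says that they then cannot even produce a short list of vectors whose span contains $\sigma(\mathbf W\mathbf h)$.

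**Lemma 3.** *Let $\mathbf W$ be uniform in $\mathbb F_p^{n\times n}$, fix $\mathbf h\neq\mathbf 0$, and let $1\le m\le\deg\sigma$. Each of $m$ observers makes at most $Q$ queries to $\mathbf W$ and outputs at most $Q$ vectors. Consider the event that*

- *no observer has $\mathbf h$ in the span of its right query vectors, and*
- *$\sigma(\mathbf W\mathbf h)$ is in the span of all the output vectors.*

*With $R=mQ+1$, this event has probability at most*
$$p^{3R^2}\exp\Big(-\frac{n}{3p\,2^m}\Big).$$

**Remark 1.** The proof of (b) defeats any cheaper scheme on 99% of all weights. By averaging, random coins known to the adversary do not help.

**Remark 2.** Suppose the PS may compute products too, up to a $1/P$ fraction of the cost. Against a silent adversary, every node can instead compute these products at the start of the next round. This adds one round and at most doubles the cost, so (b) still applies with those losses.

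**Remark 3.** For $s=\Theta(P)$, merge the nodes into $\Theta(\log P)$ nearly equal groups. A constant fraction of the groups can be silenced. Applying (b) to the groups loses one logarithm, but needs only width polynomial in $P,B,D,p$. Thus constant redundancy needs $\log^*s-O(1)$ rounds for deep networks of polynomial width as well.

### Optimal Coding Scheme

Write $b=B/P$ and fix distinct nonzero elements $\xi_1,\dots,\xi_B\in\mathbb F$. The scheme has four components.

**Allocation.** We need an assignment in which no small set of nodes has exclusive control of many samples.

**Lemma 4.** *For every integer $\rho\ge1$, each sample can be assigned to at most $\rho$ nodes, called its holders, so that each node holds at most $\rho b$ samples and the following is true. For every $S\subseteq[P]$, at most*
$$e^2B\,(|S|/P)^\rho+P$$
*samples have all their holders in $S$.*

A random allocation works with probability at least $1-(2/e)^P$. It is chosen once and is public.

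**Settling disputes.** Suppose that each node has reported a trace for each sample it holds. Majority vote fails when half of a sample's holders lie. The next procedure fails only when all of them do, which gives the leading constant in Theorem 1.

**Lemma 5.** *Let $F$ be the set of nodes that reported at least one wrong trace. A deterministic procedure* Settle *uses at most $P$ products and outputs one candidate trace per sample. The candidate is correct for every sample that has a holder outside $F$.*

**Auditing.** The next procedure generalizes the example in the introduction. Its number of products does not depend on how many samples it inspects.

**Lemma 6.** *A deterministic procedure* Audit$(m)$ *takes candidate traces for any set of samples and uses at most $3mL$ products. If at most $m$ candidates are wrong, it returns the correct traces of all these samples.*

**Summing.** Suppose that every honest node knows all the traces, and hence all the inputs to $\Gamma$. Let $K=\lceil(P-2s)/2\rceil$. Split these $B$ inputs into groups of size $K$, padding with zeros. For each group $G$, let $\mathbf v_G$ be the vector polynomial of degree less than $K$ whose values at $\xi_1,\dots,\xi_K$ are the members of $G$. Node $j$ sends $\mathbf z(\xi_j)$, where
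$$\mathbf z(\xi)=\sum_G\Gamma(\mathbf v_G(\xi)).\tag{3.2}$$
Since $\deg\mathbf z\le2K-2\le P-2s-1$, Reed–Solomon decoding recovers $\mathbf z$ despite $s$ errors. The PS outputs $\sum_{u=1}^K\mathbf z(\xi_u)=\sum_i\mathbf g_i$.

**The scheme.** Let $t\ge2$. For $1\le\tau<t$, put
$$\lambda_\tau=\lceil\Lambda_{t+1-\tau}\rceil+\tau+4,\qquad k_\tau=e^2B\beta^{-\lambda_\tau}+P.$$
Round $\tau<t$ uses the allocation of Lemma 4 with parameter $\rho_\tau$, where $\rho_1=\lambda_1$ and $\rho_\tau=3\lambda_\tau$ for $\tau\ge2$. The audit budgets are
$$m_\tau=\lfloor2\rho_\tau k_{\tau-1}/s\rfloor\quad(1<\tau<t),\qquad m_t=\lfloor k_{t-1}\rfloor.$$

> **Algorithm 1: Euthyna.**
>
> **Round $1$.** Each node computes and reports the traces of the samples it holds.
>
> **Round $\tau$, for $1<\tau<t$.** The PS forwards the previous round's reports to all nodes. Each node runs Settle. It then runs Audit$(m_\tau)$ on the candidates of the samples it now holds, and reports the resulting traces.
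>
> **Round $t$.** The PS forwards the previous round's reports to all nodes. Each node runs Settle, runs Audit$(m_t)$ on all $B$ candidates, and sends its value of (3.2). The PS decodes.

The PS replaces missing or malformed messages by zeros.

**Theorem 7.** *Let $2\le t\le s+1$, and let $B\ge tP^2$ be a multiple of $P$. For every layered program, Euthyna tolerates $s$ adversaries. The maximum number of products per node, summed over the rounds, is at most $(\Lambda_t+270)bL$. For $t=2$, it is at most $(\Lambda_2+10)bL$.*

**Remark 4.** The work that Definition 1 leaves uncounted is as follows. Each node evaluates $\Gamma$ only $\lceil B/K\rceil$ times, which is at most $6b+1$ when $s\le P/3$. For a fully connected network of width $n$ and depth $D$, its remaining work and its trace messages have size $nD\operatorname{poly}(B)$. One gradient takes $\Theta(n^2D)$ operations, so these terms are of lower order for wide networks. Each node sends a single gradient-sized vector, as in Draco.

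## 4 Conclusion and Open Problems

Neither interaction nor layered structure alone removes the linear dependence on $s$ in exact Byzantine-resilient training. Together they reduce it to an iterated logarithm, and Theorem 1 determines the optimum up to an additive constant.

Three questions remain. First, the lower bound uses modular arithmetic, and its sharp form needs width exponential in $P$. Does it hold over the reals and at polynomial width? Second, it charges only for the forward pass, so for full backpropagation our bounds differ by a factor of two in the leading term. Third, Euthyna needs exact arithmetic and large batches, shows every trace to every node, and treats products of two activations, as in attention, as uncounted work. Removing these restrictions would be the next step toward an implementation.

## A Proofs

### A.1 Proof of Theorem 1

Replicating every sample $2s+1$ times and taking majorities gives $r^*(1)\le2s+1$. Theorem 7 gives the upper bounds for $2\le t\le s+1$.

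Whenever $\Lambda_k>1$, we have $\lceil\Lambda_{k+1}\rceil\le\lceil\Lambda_k\rceil-1$. Hence $\Lambda_{s+1}=1$, and for larger $t$ it suffices to use $s+1$ rounds.

For the lower bounds, apply Theorem 2 with the ReLU and a prime $p>\max\{B,2P\}$. Divide by $BL=BD$ and let $D\to\infty$, increasing the width as required. ∎

### A.2 Proof of Lemma 3

We first record two facts.

**Fact A.** *Condition on the queries and answers of an observer that has made at most $R$ queries to a uniform matrix $\mathbf W$. If $\mathbf v$ is outside the span of its right query vectors, then $\mathbf W\mathbf v$ takes each value with probability at most $p^{R-n}$. The same holds for left queries.*

*Proof.* The conditional law of $\mathbf W$ is uniform on an affine space. Choose $\mathbf w$ orthogonal to all right query vectors, with $\mathbf w^T\mathbf v=1$. Let $\mathbf z$ be any vector orthogonal to all left query vectors. Adding $\mathbf z\mathbf w^T$ to $\mathbf W$ preserves all answers and shifts $\mathbf W\mathbf v$ by $\mathbf z$. There are at least $p^{n-R}$ choices of $\mathbf z$. ∎

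**Fact B.** *Let $H_1,\dots,H_m$ be subgroups of a finite abelian group, and let $A$ be a subset of density $\delta$. Choose $Y$ in the group and $Z_j\in H_j$ uniformly and independently. With probability at least $\delta^{2^m}$, all points $Y+\sum_j\omega_jZ_j$ with $\omega\in\{0,1\}^m$ lie in $A$.*

*Proof.* The expected density of $A\cap(A-Z_1)$ is the mean square of the relative densities of $A$ in the cosets of $H_1$. By Cauchy–Schwarz, it is at least $\delta^2$. Apply induction on $m$ to $A\cap(A-Z_1)$, and then Jensen's inequality. ∎

**Step 1: the answers are nearly uniform.** Pad with zero vectors so that each observer makes exactly $Q$ queries and outputs exactly $Q$ vectors. Extend its definition arbitrarily to answer sequences that no matrix produces.

List $R=mQ+1$ queries: first the right query $\mathbf h$, then the queries of each observer in turn. Call a query *fresh* if its vector is outside the span of the earlier query vectors of the same side.

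Define $\mathbf Y\in\mathbb F_p^{n\times R}$ as follows. Its $k$th column is the $k$th answer if that query is fresh, and an independent uniform vector otherwise. The first $k-1$ columns determine the first $k-1$ answers and the $k$th query. By Fact A, each value of $\mathbf Y$ has probability at most $p^{(R-n)R}$. Thus, for every set $A\subseteq\mathbb F_p^{n\times R}$,
$$\Pr[\mathbf Y\in A]\le p^{R^2}\operatorname{density}(A).\tag{A.1}$$

**Step 2: removing adaptivity.** Let $\mathbf a_k\in\mathbb F_p^R$ express the $k$th query vector in terms of the fresh query vectors of its side. The $k$th answer is $\mathbf Y\mathbf a_k$. In particular, $\mathbf W\mathbf h=\mathbf Y\mathbf e_1$.

Let $I_j$ index the queries of observer $j$. On the event in the lemma,
$$\mathbf e_1\notin\operatorname{span}\{\mathbf a_k:k\in I_j\}\qquad\text{for every }j.\tag{A.2}$$
Otherwise, restricting the linear relation to the coordinates of fresh right queries would express $\mathbf h$ in the right query vectors of observer $j$.

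On the same event, some $\mathbf c\in\mathbb F_p^{mQ}$ expresses $\sigma(\mathbf W\mathbf h)$ in the output vectors. Call $(\mathbf a_1,\dots,\mathbf a_R,\mathbf c)$ a *type*. There are at most $p^{R^2+R}$ types.

Fix a type that satisfies (A.2). For an arbitrary $\mathbf X\in\mathbb F_p^{n\times R}$, feed the answers $(\mathbf X\mathbf a_k)_{k\in I_j}$ to observer $j$. Let $\mathbf u_j(\mathbf X)$ be the combination of its outputs with the corresponding coefficients of $\mathbf c$. Put
$$A=\Big\{\mathbf X:\ \sigma(\mathbf X\mathbf e_1)=\sum_{j=1}^m\mathbf u_j(\mathbf X)\Big\}.$$
If the event occurs with this type, then $\mathbf Y\in A$.

**Step 3: the set $A$ is small.** By (A.2), there are vectors $\mathbf f_j$ with $\mathbf f_j^T\mathbf e_1=1$ and $\mathbf f_j^T\mathbf a_k=0$ for all $k\in I_j$. Choose $\mathbf X$ and $\mathbf z_1,\dots,\mathbf z_m\in\mathbb F_p^n$ uniformly and independently, and set
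$$\mathbf X_\omega=\mathbf X+\sum_j\omega_j\mathbf z_j\mathbf f_j^T,\qquad\omega\in\{0,1\}^m.$$
The vector $\mathbf u_j(\mathbf X_\omega)$ does not depend on $\omega_j$, so its alternating sum over $\omega$ vanishes. If all the $\mathbf X_\omega$ lie in $A$, it follows that
$$\sum_\omega(-1)^{|\omega|}\,\sigma\Big(\mathbf X\mathbf e_1+\sum_j\omega_j\mathbf z_j\Big)=\mathbf 0.\tag{A.3}$$

The $n$ coordinates of the left side are independent. Up to sign, each is an $m$-fold difference of $\sigma$, with uniform steps and at a uniform point.

A difference with nonzero step lowers the degree of a nonconstant polynomial of degree less than $p$ by exactly one. Since $m\le\deg\sigma\le p-1$, an $m$-fold difference with nonzero steps is a nonzero function. Each coordinate in (A.3) is therefore nonzero with probability at least
$$(1-1/p)^m/p\ge1/(3p).$$
Fact B now gives $\operatorname{density}(A)^{2^m}\le e^{-n/(3p)}$. Apply (A.1), sum over the types, and use $2R^2+R\le3R^2$. ∎

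### A.3 Proof of Theorem 2

We may assume that the cost is at most $Q=PBD$, since otherwise both bounds hold.

In case (a), the replies outside any set $S$ of at most $2s$ nodes determine $\sum_i\mathbf g_i$. To see this, suppose that two choices of weights give the same replies outside $S$. Split $S$ into two parts of size at most $s$. Let one part reply according to the first choice and the other according to the second. The PS could receive these replies under either choice, so the two sums agree. In case (a), we therefore equip the PS with a correct decoder for every set of at most $2s$ silent nodes.

**Observers.** A *pattern* is a sequence $S_1,\dots,S_t$ of silenced sets. These have size at most $2s$ in case (a), and at most $s$ in case (b). There are at most $2^{Pt}$ patterns. Each pattern defines the following observers of $(\mathbf W_1,\dots,\mathbf W_D)$.

- $H_\tau$ computes the products of all non-silent nodes in rounds $1,\dots,\tau$. The observer $H_0$ computes none.
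- $O_{\tau,j}$ runs $H_{\tau-1}$ and then computes the products prescribed to node $j$ in round $\tau$.

These are well defined, because the answers of $H_{\tau-1}$ determine the messages of the PS in round $\tau$. Each observer makes at most $Q$ queries.

Let $V_\ell(O)$ be the span of the vectors in the right queries of $O$ to $\mathbf W_\ell$. Since some node is not silent,
$$V_\ell(H_\tau)=\sum_{j\notin S_\tau}V_\ell(O_{\tau,j}).\tag{A.4}$$
We say that $O$ *covers* $(i,\ell)$ if $\mathbf h_{i,\ell}\in V_\ell(O)$. We say that it *touches* $(i,\ell)$ if
$$\mathbf h_{i,\ell}\in V_\ell(O)+\operatorname{span}\{\mathbf h_{i',\ell}:i'\ne i\}.$$
Covering implies touching.

**Claim 1.** *With probability at least $0.99$, independent uniform weights have the following properties for all patterns simultaneously.*

1. *For every $\ell$, the vectors $\mathbf h_{1,\ell},\dots,\mathbf h_{B,\ell}$ are linearly independent.*
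2. *If $\ell<D$ and no $O_{\tau,j}$ with $j\notin S_\tau$ covers $(i,\ell)$, then $H_\tau$ does not touch $(i,\ell+1)$.*
3. *If $H_t$ does not touch some $(i,D)$, then the output of the PS is wrong.*

*Proof.* Fix $i$, a layer $\ell<D$, and a possibly empty family of at most $P$ observers, each making at most $Q$ queries. Consider the event that the vectors $\mathbf h_{1,\ell},\dots,\mathbf h_{B,\ell}$ are independent, no member of the family covers $(i,\ell)$, and
$$\mathbf h_{i,\ell+1}\in\sum_{O}V_{\ell+1}(O)+\operatorname{span}\{\mathbf h_{i',\ell+1}:i'\neq i\}.$$

Condition on all weight matrices except $\mathbf W_\ell$. This fixes the vectors $\mathbf h_{i',\ell}$. Each member of the family becomes an observer of $\mathbf W_\ell$, whose outputs are the vectors in its right queries to $\mathbf W_{\ell+1}$. Add one more observer, which queries $\mathbf h_{i',\ell}$ and outputs $\mathbf h_{i',\ell+1}$ for every $i'\ne i$. By independence, its query vectors do not span $\mathbf h_{i,\ell}$.

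Lemma 3 applies with $m\le P+1$ and $R\le2P^2BD$. The event has probability at most
$$\eta=p^{12P^4B^2D^2}\exp\Big(-\frac n{6p\,2^P}\Big).$$
Exclude these events for the empty family and for all families $\{O_{\tau,j}:j\notin S_\tau\}$. The empty family gives property 1 by induction on $\ell$. Property 2 then follows from (A.4).

For property 3, fix a pattern and condition on $\mathbf W_1,\dots,\mathbf W_{D-1}$ and on the answers of $H_t$. This fixes both the output of the PS and the vector $\mathbf v=\sum_i\mathbf h_{i,D}$. If some $(i,D)$ is untouched, then $\mathbf v\notin V_D(H_t)$. By Fact A, the output equals $\mathbf W_D\mathbf v$ with probability at most $p^{Q-n}$.

The total probability excluded is at most
$$(t2^{Pt}+1)BD\,\eta+2^{Pt}p^{Q-n}.$$
Since $t<D$, this is below $0.01$ when $C$ is large enough. ∎

**Reduction to a task game.** Fix weights with these three properties. Call $(i,\ell)$ a *live task in round $\tau$* if $\ell\le D-t+\tau-1$ and $H_{\tau-1}$ does not touch it. By property 1, there are $B(D-t)$ live tasks in round 1.

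The *owners* of a live task are the nodes $j$ for which $O_{\tau,j}$ covers it. They are determined before $S_\tau$ is chosen. Three rules hold.

**Rule 1.** *The cost of round $\tau$ is at least the sum, over live tasks, of their numbers of owners.*

Suppose that node $j$ owns $(i,\ell)$ for all $i\in I$. Since these tasks are untouched, the vectors $\mathbf h_{i,\ell}$ with $i\in I$ are linearly independent modulo $V_\ell(H_{\tau-1})$. They all lie in $V_\ell(O_{\tau,j})$. Node $j$ therefore computes at least $|I|$ products with $\mathbf W_\ell$ in this round. Sum over $j$ and $\ell$.

**Rule 2.** *If $\tau<t$ and all owners of a live task $(i,\ell)$ are silenced, then $(i,\ell+1)$ is live in round $\tau+1$.*

This is property 2.

**Rule 3.** *If all owners of a live task are silenced in round $t$, then the output is wrong.*

By property 2, $H_t$ does not touch $(i,\ell+1)$. By (A.4), no observer $O_{t,j}$ with $j\notin S_t$ covers it, so property 2 can be applied repeatedly up to layer $D$. Thus $(i,D)$ is untouched, and property 3 applies.

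**Proof of (a).** By Rule 3, each of the $B(D-1)$ live tasks has at least $2s+1$ owners. Rule 1 gives the bound.

**Proof of (b).** It suffices to apply the following claim with $k=t$ and $\mu=B(D-t)$.

**Claim 2.** *Suppose that $k\ge1$ rounds remain and $\mu$ tasks are live. The adversary can force either a wrong output or a cost of at least $\mu\max\{1,\Lambda_k-4\}$ in these rounds.*

*Proof.* Assume $\mu>0$. For $k=1$, Rules 1 and 3 force a wrong output or a cost of at least $(s+1)\mu$.

Let $k\ge2$, and write the cost of the current round as $x\mu$. By Rule 1, a live task has at most $x$ owners on average.

If $\Lambda_k\le5$, silence nobody. At least $(1-x)\mu$ tasks have no owner. Rule 2 and induction give a wrong output or a total cost of at least $\mu$.

Now let $\Lambda_k>5$. Then $\beta^{\Lambda_k}=\Lambda_{k-1}\le s$. We may assume that $z=\Lambda_k-4-x$ is positive. Put $\kappa=\lceil x\rceil$, so that
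$$\kappa\le\Lambda_k-3-z\qquad\text{and}\qquad 2^\kappa\le s.$$

Let $q(u)$ be the probability that a uniform $s$-subset of $[P]$ contains a given set of size $u$. The difference $q(u)-q(u+1)$ is the probability of containing $u$ given nodes and missing another given node. It is nonnegative and nonincreasing in $u$. Hence $q$ is nonincreasing and convex.

By Jensen's inequality, some set of $s$ nodes contains all the owners of at least $q(\kappa)\mu$ live tasks. Silence this set. Since $\kappa(\kappa-1)\le2^\kappa\le s$,
$$q(\kappa)=\prod_{u=0}^{\kappa-1}\frac{s-u}{P-u}\ge\beta^{-\kappa}\Big(1-\frac{\kappa(\kappa-1)}{2s}\Big)\ge\frac{\beta^{-\kappa}}2.$$
Also, $\max\{1,\Lambda_{k-1}-4\}\ge\Lambda_{k-1}/5$. By Rule 2 and induction, the adversary can force a wrong output or a cost in the later rounds of at least
$$\frac{\beta^{\Lambda_k-\kappa}}{10}\,\mu\ \ge\ \frac{2^{3+z}}{10}\,\mu\ \ge\ z\mu.$$
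In the second case, the total cost is at least $(x+z)\mu=(\Lambda_k-4)\mu$. ∎

### A.4 Proof of Lemma 4

Choose $\rho$ independent maps $[B]\to[P]$, each uniform among those that send exactly $b$ samples to every node. The holders of a sample are its images. The two size bounds are immediate.

Fix $S$, let $a=(|S|/P)^\rho$, and let $k$ be the least integer larger than $e^2Ba+P$. One map sends $k$ given samples into $S$ with probability at most $(|S|/P)^k$. Hence the probability that at least $k$ samples have all their holders in $S$ is at most
$$\binom Bk a^k\le\Big(\frac{eBa}k\Big)^k\le e^{-k}\le e^{-P}.$$
A union bound over the $2^P$ sets $S$ completes the proof. ∎

### A.5 Proof of Lemma 5

Start with all nodes. While two remaining nodes report different traces for some sample, take the first such dispute in a fixed order. Let $\ell$ be the first position at which the two traces differ.

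The traces agree before position $\ell$, so they give the same input to $\mathbf M_\ell$. Compute that product, and discard each of the two nodes whose report differs from it. At least one node is discarded, so at most $P$ products are used in total. A node outside $F$ is never discarded.

At the end, the remaining holders of each sample agree. Take their common report as the candidate, or the zero trace if no holder remains. If the sample has a holder outside $F$, this candidate is correct. ∎

### A.6 Proof of Lemma 6

For the candidate trace of sample $i$, define
$$\hat{\mathbf a}_{i,\ell}=\phi_\ell(\mathbf x_i,\hat{\mathbf y}_{i,1},\dots,\hat{\mathbf y}_{i,\ell-1}),\qquad \boldsymbol\varepsilon_{i,\ell}=\hat{\mathbf y}_{i,\ell}-\mathbf M_\ell\hat{\mathbf a}_{i,\ell}.$$
Computing $\hat{\mathbf a}_{i,\ell}$ takes no products. By induction on $\ell$, a candidate is correct if and only if all its residuals $\boldsymbol\varepsilon_{i,\ell}$ vanish.

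For $\ell\in[L]$ and $0\le u<2m$, compute
$$\sum_i\xi_i^u\boldsymbol\varepsilon_{i,\ell}=\sum_i\xi_i^u\hat{\mathbf y}_{i,\ell}-\mathbf M_\ell\sum_i\xi_i^u\hat{\mathbf a}_{i,\ell},$$
where $i$ ranges over the inspected samples. This takes $2mL$ products.

Any $2m$ or fewer columns of the Vandermonde matrix $(\xi_i^u)$ are linearly independent. If at most $m$ candidates are wrong, these sums therefore determine all the residuals. Reed–Solomon syndrome decoding finds them coordinate by coordinate.

Recompute the samples that have a nonzero residual, using at most $mL$ further products. If decoding fails or flags more than $m$ samples, return the candidates unchanged. ∎

### A.7 Proof of Theorem 7

**Correctness.** For $\tau<t$, let $F_\tau$ be the set of nodes that report a wrong trace in round $\tau$. The PS forwards the same reports to everyone, so all honest nodes obtain the same candidates from Settle in round $\tau+1$. We prove by induction that at most $k_\tau$ of these candidates are wrong.

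We have $|F_1|\le s$, so Lemmas 4 and 5 give the claim for $\tau=1$.

Let $1<\tau<t$. At most $k_{\tau-1}$ candidates are wrong at the start of round $\tau$, and each has at most $\rho_\tau$ holders. A node that holds more than $m_\tau$ of them holds more than $2\rho_\tau k_{\tau-1}/s$. There are at most $s/2$ such nodes.

By Lemma 6, every other honest node reports only correct traces. Thus $|F_\tau|\le3s/2$. Since $\beta>2$ and $3/2<2^{2/3}$,
$$(|F_\tau|/P)^{\rho_\tau}\le\big(\beta^{-1/3}\big)^{3\lambda_\tau}=\beta^{-\lambda_\tau}.$$
Lemmas 4 and 5 complete the induction.

In round $t$, at most $m_t$ candidates are wrong. Every honest node therefore obtains all the correct traces and sends the correct value of (3.2). The PS recovers $\sum_i\mathbf g_i$.

**Cost.** In round 1, a node computes at most $\lambda_1bL\le(\Lambda_t+6)bL$ products. All calls to Settle together use at most $tP\le b$ products per node. It remains to bound the audits.

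Since $\beta^{\Lambda_{k+1}}\ge\Lambda_k$ for every $k$, we have
$$k_{\tau-1}\le\frac{e^2B}{\Lambda_{t+1-\tau}\,\beta^{\tau+3}}+P\qquad(2\le\tau\le t).\tag{A.5}$$
Using $B/s=b\beta$ and $P\le b/2$, the case $\tau=t$ gives
$$m_t\le e^2b/16+b/2\le b.$$

For $1<\tau<t$, we have $\lambda_\tau\le(\tau+6)\Lambda_{t+1-\tau}$. Since $\tau\le s$, we also have $\lambda_\tau\le2s+4\le6s$. By (A.5),
$$m_\tau\le\frac{6\lambda_\tau k_{\tau-1}}s\le6e^2(\tau+6)2^{-\tau-2}\,b+36P.$$
Now $\sum_{\tau\ge2}(\tau+6)2^{-\tau-2}=9/8$, so
$$\sum_{1<\tau<t}m_\tau\le50b+36tP\le86b.$$

By Lemma 6, the audits use at most $3\cdot87\,bL$ products per node. The total is at most $(\Lambda_t+268)bL$. For $t=2$ there are no middle rounds, and the total is at most $(\Lambda_2+10)bL$. ∎
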